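# Patch Weighting: Coding Finite-State Sources with Polynomial Model Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract—We describe a sequential coding procedure for binary finite-state sources whose transition graph is arbitrary and unknown. Given a bound $K$ on the number $k$ of states, it processes $T$ symbols in $O(T)+K^{O(\log\log K)}$ operations. Its model redundancy is $K^{O(1)}$ for all $T$ simultaneously, so the leading term of its redundancy is Rissanen's $\frac k2\log T$. This holds for every machine, outside a set of sequences of probability at most $1/K$ under the Krichevsky–Trofimov weighting for that machine. No resets are needed, and nothing is assumed about mixing, synchronization, or stationarity. The procedure also recovers every transition that the source has made polynomially often. When $k$ is unknown, $O(T\log\log T)$ operations give polynomial model redundancy for up to $T^{\Omega(1/\log\log T)}$ states. For planar machines, and for almost all machines, the number of operations is polynomial in $K$. An exceptional set is unavoidable if parity with noise is hard to learn.**

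**Index Terms—Universal source coding, finite-state sources, model redundancy, homing, sequential data compression, probabilistic automata.**

## I. Introduction—Concepts

A *finite-state source* emits each symbol with a probability that depends on its state, and the state and the symbol together determine the next state. In a tree source the state can be read from the most recent symbols. Willems, Shtarkov, and Tjalkens [1] showed that a weighting over all tree models of bounded depth, and over their parameters, can be computed in linear time. Model weighting, which goes back to Ryabko [2], also has optimal redundancy for general finite-state sources (Weinberger, Merhav, and Feder [3]). There, however, it is a sum over $k^{\Theta(k)}$ machines.

No efficient substitute can be expected to work on every sequence, since Kearns *et al.* [4] showed that finite-state sources can generate noisy parities. These hard sources have specially chosen parameters. Rissanen's lower bound [5] concerns most parameters, and the weighting itself treats the parameters as random. We therefore ask for an efficient method that works for *every* machine, on all sequences outside a set to which the weighting gives little probability. We construct one whose model redundancy is polynomial in the number of states, and whose overhead in operations is almost polynomial.

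The closest earlier work is that of Freund *et al.* [6]. They learn a worst-case automaton with random state labels, from a uniformly random walk along which the labels are observed without noise. Our source shows no labels, and its biased walk can remain trapped for exponentially long times. Ron, Singer, and Tishby [7] and Clark and Thollard [8] learn probabilistic automata from many runs that start in the same state, whereas a coder sees only one run. For hidden Markov models with random emissions, Sharan *et al.* [9] exclude short cycles, and Bhaskara *et al.* [10] need an output dimension that is a power of the number of states. Both require a well-conditioned transition matrix and no rare states. Without such assumptions, Han, Jiang, and Wu [11] obtain excess loss $O(\log k/\log T)$ per symbol in polynomial time, and the optimal rate in time $T^{O(k^2)}$.

Our main tool is a *homing function*, a passive counterpart of the homing sequences used by Rivest and Schapire [12]. It knows nothing about the machine, reads polynomially many symbols, and returns an accurate estimate of the parameter of the current state. Such a function exists because two paths that have not merged become distinguishable once either of them has revealed $O(\log K)$ bits about the parameters. Up to that moment each path stays within a small *patch* of the machine. We weight over patches instead of machines, and use the estimated parameters as names for the states.

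## II. Binary Finite-State Sources

The length of a binary string $w$ is $l(w)$, and $x_i^j=x_i\cdots x_j$. For $y\in[0,1]$ we write $y(1)=y$ and $y(0)=1-y$. The base of $\log$ is 2. All implied constants are absolute.

*Definition 1:* A *machine* $M$ consists of a set of $k$ states, an initial state $s_0$, and a next state $sx$ for each state $s$ and symbol $x$. The state reached from $s$ by a string $w$ is $sw$. Given parameters $\Theta=(\theta_s)$, the source emits $x$ in state $s$ with probability $\theta_s(x)$ and moves to $sx$. The probability that it emits $w$ from state $u$ is $P_u(w)$. Its state after $t$ symbols is $s_t$.

*Example 1:* Let the state be the parity of the number of ones emitted so far. No fixed number of recent symbols determines the state, so this is not a tree source when its two parameters are different and lie in $(0,1)$.

Unless $\Theta$ is said to be fixed, the parameters are independent with the $(\frac12,\frac12)$-Dirichlet density $1/(\pi\sqrt{\theta(1-\theta)})$. The source sequence then has distribution

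$$P_M(x_1^T)=\prod_sP_e(a_s,b_s).\tag{1}$$

Here $a_s$ and $b_s$ count the zeros and ones emitted in state $s$, and $P_e$ is the Krichevsky–Trofimov (KT) probability [13]. After $a$ zeros and $b$ ones, the KT estimator gives a one the probability $(b+\frac12)/(a+b+1)$. In particular, $P_e$ decreases in both arguments.

## III. Codes and Redundancy

Arithmetic coding turns a sequentially computable distribution $P_c$ into a prefix code with lengths $L(x_1^T)<\log(1/P_c(x_1^T))+2$ [1, Theorem 1].

*Definition 2:* The *individual redundancy* and the *model redundancy* are

$$\rho(x_1^T|M,\Theta)=L(x_1^T)+\log P_{s_0}(x_1^T),\qquad \mu(x_1^T|M)=\log\frac{P_M(x_1^T)}{P_c(x_1^T)}.$$

Let $\gamma(z)=z$ for $z<1$ and $\gamma(z)=\frac12\log z+1$ for $z\ge1$. The parameter redundancy bound [1, eq. (23)] uses only that the counts add up to $T$. It gives $\log(P_{s_0}/P_M)\le k\gamma(T/k)$. Hence, for every sequence and every $\Theta$,

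$$\rho(x_1^T|M,\Theta)<\mu(x_1^T|M)+k\gamma(T/k)+2.\tag{2}$$

For strongly connected machines the term $\frac k2\log T$ cannot be improved for most parameters [3], [5]. Our task is to bound $\mu$.

As in [1], computations have infinite precision. We count arithmetic operations, comparisons, and evaluations of $\exp$ and $\ln$.

## IV. Separation of Paths

Let $H(r)=1+\frac12+\cdots+\frac1r$, with $H(0)=0$.

*Definition 3:* A *path* is a pair $(v,w)$ of a state and a string. If $n_s$ symbols of $w$ are emitted in state $s$ when we start in $v$, the *cost* of the path is

$$C(v,w)=\sum_sH(n_s).$$

Extending a path by one step, at either end, raises its cost by at most one. A path of cost $C$ contains at most $C+1$ distinct states, and $\prod_s(n_s+1)\le e^C$.

The cost determines how well a path can be told from any other path with the same symbols. This remains true when the two paths visit the same states at different times.

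*Lemma 1:* For every machine, all states $u,v$, and every $\ell$,

$$\sum_{w:\ l(w)=\ell,\ uw\ne vw}e^{\max\{C(u,w),\,C(v,w)\}/14}\;E\sqrt{P_u(w)P_v(w)}\le1.$$

The proof is in Appendix I.

Now fix an integer $n\ge k$ that exceeds a sufficiently large absolute constant, and put

$$D=n^{17},\qquad B=\lceil4000\ln n\rceil,\qquad \zeta=e^{B/100}.\tag{3}$$

Then $n^{40}\le\zeta\le2n^{40}$.

A path $(v,w)$ is *admissible* if $l(w)\le D$ and $C(v,w)\le B$. An admissible path is *mature* if $l(w)=D$ or $C(v,w)>B-1$. An admissible path that is not mature remains admissible when it is extended by one step.

Let $\mathcal W(u,v)$ be the set of strings $w$ such that $uw\ne vw$ and at least one of $(u,w)$ and $(v,w)$ is mature. Let $\lambda_s=\ln(\theta_s/(1-\theta_s))$ be the *log-odds* of $\theta_s$.

*Definition 4:* The vector $\Theta$ is *$n$-regular* if

1) $|\theta_s-\theta_{s'}|\ge n^{-8}$ for all $s\ne s'$;
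2) the sum of $|\lambda_s|$ over the distinct states of any admissible path is at most $20B$;
3) $\sum_{w\in\mathcal W(u,v)}\sqrt{P_u(w)P_v(w)}\le\zeta^{-6}$ for all $u,v$.

*Lemma 2:* For every machine with at most $n$ states, $\Theta$ is $n$-regular with probability at least $1-1/n$.

This lemma is also proved in Appendix I.

## V. Homing

In this section $\Theta$ is fixed and $n$-regular. The procedures that we define depend on $n$ only.

### A. Patches

A parameter need only be known accurately if its state is visited often. For $r\ge1$, let $\lambda_s^{(r)}$ be $\lambda_s$ rounded toward zero to a multiple of $2^{-\lceil\log r\rceil}/100$. Note that $\lambda_s^{(r)}$ determines $\lambda_s^{(r')}$ for $r'\le r$.

Define $\hat P_v(w)$ like $P_v(w)$, but with log-odds $\lambda_s^{(r)}$ for the $r$th symbol of $w$ that is emitted in $s$. The rounding error is at most $1/(100r)$, and $\ln\theta(x)$ is a 1-Lipschitz function of the log-odds. Therefore

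$$\zeta^{-1}\le\hat P_v(w)/P_v(w)\le\zeta\qquad\text{for admissible }(v,w).\tag{4}$$

*Definition 5:* A *patch* $h$ consists of the following.

1) A directed graph with at most $B+1$ nodes, all reachable from a root. Each node has at most one outgoing edge with each of the labels 0 and 1. The nodes are numbered in breadth-first order, label 0 first, and one node is marked as the *end*.
2) Integer counts $n_j\ge0$ at the nodes, with $\sum_jH(n_j)\le B$ and with *length* $l(h)=\sum_jn_j\le D$.
3) At each node $j$, a multiple $\hat\lambda_j$ of $2^{-\lceil\log(n_j+1)\rceil}/100$, with $\sum_j|\hat\lambda_j|\le20B$.

The patch is *mature* if $l(h)=D$ or $\sum_jH(n_j)>B-1$. It *fits* $w$ if $w$ leads from the root to the end, uses every edge, and leaves each node $j$ exactly $n_j$ times.

If $h$ fits $w$, the same rounding rule defines $\hat P_h$ on $w0$, $w1$, and all their prefixes. The *opinion* of $h$ is $\hat P_h(w1)/\hat P_h(w)$, which is the probability whose log-odds are stored at the end node.

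An admissible path $(v,w)$ determines a patch $h(v,w)$. It consists of the transitions used, the last state, the counts $n_s$, and the values $\lambda_s^{(n_s+1)}$. We call it a *$v$-patch*. Its graph is a copy of a part of the machine rooted at $v$, which gives the following property.

(F) If a $v$-patch $h$ fits a string $w'$, then $(v,w')$ is admissible, $h=h(v,w')$, the end node corresponds to $vw'$, and $\hat P_h=\hat P_v$ on $w'0$, $w'1$, and their prefixes.

*Lemma 3:* There is a number $N_0=2^{O(B)}$, depending only on $n$, that bounds both the number of patches on any one graph and the number of $v$-patches for any $v$. The total number of patches is $2^{O(B\log B)}$.

The proof is in Appendix II.

### B. Weighting with Stakes

A *pool* is a finite set $\mathcal E$ of *advisers* together with a rate $\alpha$. Adviser $e$ has a fixed opinion $y_e\in(0,1)$ and a weight $W_e$, initially 1. In each round it places a *stake* $c_e\in[0,1/\alpha]$, and the pool predicts

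$$y=\frac{\sum_eW_ec_ey_e}{\sum_eW_ec_e},$$

or $y=\frac12$ if all stakes vanish. When symbol $x$ arrives, the *gain* of $e$ is

$$g_e=c_e\left(\frac{y_e(x)}{y(x)}-1\right),$$

and $W_e$ is multiplied by $1+\alpha g_e$.

The weights stay positive. Their sum does not change, because $\sum_eW_eg_e=0$. Hence, for every adviser and every sequence,

$$\sum_{\text{rounds}}\ln(1+\alpha g_e)\le\ln|\mathcal E|.\tag{5}$$

This device combines the specialists of Freund *et al.* [14] with the multiplicative update of Cesa-Bianchi, Mansour, and Stoltz [15]. Predicting so that a group of gamblers cannot profit is the idea of defensive forecasting [16].

### C. The Homing Function

Put

$$\eta=\frac1{1+e^{20B}},\qquad \alpha=\frac{\eta^2}{\zeta^4(D+1)},\qquad \Lambda=\left\lceil \frac{N_0B^2}{\alpha}\right\rceil=n^{O(1)}.$$

We run $D+2$ pools at times $t=0,\ldots,\Lambda-1$. The first $D+1$ pools learn a reference distribution for windows of the sequence. The last pool listens only to patches that never fall far behind this reference. This comparison rejects patches from the wrong part of the machine.

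*1) Reference pools:* For $i=0,\ldots,D$, pool $i$ has rate $\alpha$, and its advisers are the patches of length $i$. At time $t=\tau+i$, with $\tau\ge0$, it makes a prediction $p_{\tau,i}$ for $x_{t+1}$. Define

$$Q(\tau,j)=\prod_{i=0}^{j-1}p_{\tau,i}(x_{\tau+i+1}),\qquad G_h(\tau,j)=\frac{\hat P_h(x_{\tau+1}^{\tau+j})}{Q(\tau,j)}.$$

If $h$ fits $x_{\tau+1}^{\tau+i}$, its *scores* on that window are $G_h(\tau,0),\ldots,G_h(\tau,i)$. They depend only on predictions made before time $\tau+i$. At that time, $h$ stakes $G_h(\tau,i)$ if it fits the window and all its scores are at most $\zeta^2$. Otherwise it stakes zero.

*2) Final pool:* The rate is 1. The advisers are the pairs $(h,y)$, where $h$ is a mature patch and the log-odds of $y$ are a multiple of $\zeta^{-2}$ in $[-20B,20B]$. The opinion of $(h,y)$ is $y$. Its stake is 1 if $h$ fits the last $l(h)$ symbols and all its scores on that window are at least $\zeta^{-2}$. Otherwise its stake is zero. The prediction at time $t$ is denoted by $Y_t(x_1^t)$.

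All predictions lie in $[\eta,1-\eta]$. By Lemma 3, each pool has $\ln|\mathcal E|\le B^2$.

Define $G_v(\tau,j)$ like $G_h(\tau,j)$, with $\hat P_v$ in place of $\hat P_h$. The next lemma says that no state can often beat the reference by much.

*Lemma 4:* For every state $v$ and every sequence $x_1^\Lambda$, there are at most $3\Lambda/\zeta^2$ times $\tau$ such that $G_v(\tau,i)>\zeta^2$ for some admissible path $(v,x_{\tau+1}^{\tau+i})$.

*Lemma 5:* For every initial state,

$$\frac1\Lambda\sum_{t=0}^{\Lambda-1}E\,(Y_t-\theta_{s_t})^2\le n^{-2}.$$

These lemmas are proved in Appendices III and IV. To pass from an average over time to one specified time, we average over suffixes, as in [11].

*Definition 6:* The *homing function* is

$$\varphi_n(x_1^\Lambda)=\frac1\Lambda\sum_{t=0}^{\Lambda-1}Y_t(x_{\Lambda-t+1}^{\Lambda}),$$

where the pools are started afresh for each term.

*Theorem 1:* The function $\varphi_n$ can be computed in $n^{O(\log\log n)}$ operations. For every machine with at most $n$ states, every fixed $n$-regular $\Theta$, and every initial state,

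$$E\,\bigl(\varphi_n(x_1^\Lambda)-\theta_{s_\Lambda}\bigr)^2\le1/n.$$

*Proof:* Let $e_u(t)$ be the value of $E(Y_t-\theta_{s_t})^2$ for initial state $u$. By convexity and the Markov property, the error is at most

$$\frac1\Lambda\sum_t\sum_u\Pr\{s_{\Lambda-t}=u\}\,e_u(t)\le\sum_u\frac1\Lambda\sum_te_u(t)\le n\cdot n^{-2}.$$

The computation takes $n^{O(1)}$ operations per patch, and there are $n^{O(\log\log n)}$ patches. ∎

## VI. Coding for an Unknown Finite-State Source

### A. Definition of the Method

Let $K\ge K_0$, where $K_0$ is a sufficiently large absolute constant. Put

$$\sigma=K^{-8},\qquad R=K^{17},\qquad n=K^{36}.$$

The encoder and decoder keep a *table*, which is initially empty. Each entry has a label in $[0,1]$, two KT counts, and a *link* for each symbol. A new entry has zero counts and unset links.

The operation $\mathrm{Find}(y)$ returns the first entry whose label differs from $y$ by less than $\sigma/2$. If there is none, it creates an entry with label $y$. Should this require more than $K$ entries, all later symbols get probability $\frac12$.

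*Definition 7:* The coding distribution $P_c$ is produced by the following steps, beginning with step 1.

1) *Homing.* Give each of the next $\Lambda$ symbols probability $\frac12$. Evaluate $\varphi_n$ on these symbols, apply Find to the result, and make the entry obtained the current entry. Go to step 2.
2) *Tracking.* Code the next symbol $x$ with the KT estimator of the current entry, and update that entry's counts. If its link for $x$ is set, follow the link and repeat this step. Otherwise go to step 3.
3) *Probing.* Give the next symbol probability $\frac12$ and record it as a sample for the unset link. If this is the link's $R$th sample, set the link to Find of the sample mean. Go to step 1.

### B. An Upper Bound on the Redundancy

*Theorem 2:* There is an absolute constant $c$ such that, for every machine $M$ with $k\le K$ states, the following statements hold with $P_M$-probability at least $1-1/K$, for all $T$ simultaneously.

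1) The model redundancy satisfies $\mu(x_1^T|M)\le K^c$. Consequently, with respect to every parameter vector $\Theta$,

$$\rho(x_1^T|M,\Theta)<K^c+k\gamma(T/k)+2.\tag{6}$$

2) The table is a copy of a part of $M$. It contains every transition that the source has made more than $K^c$ times.

*Proof:* On any sequence there are at most $2KR$ probes, and therefore at most $2KR+1$ homing steps. Together they use at most

$$U=(2KR+1)(\Lambda+1)=K^{O(1)}$$

symbols. We exclude three kinds of failure.

*Parameters.* By Lemma 2 and (8) in Appendix I, except with probability $1/n+K^{-2}$, the vector $\Theta$ is $n$-regular and any two of its components differ by at least $\sigma$. Fix such a $\Theta$.

*Homing.* Each homing step begins at a stopping time. By Theorem 1 and Markov's inequality, its result differs from the parameter of the state then reached by $\sigma/4$ or more with probability at most $16/(\sigma^2n)$. Summing over all homing steps gives at most $48K^{-2}$.

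*Probing.* Fix a transition $(s,x)$ of $M$. The past determines whether the next symbol is a probe immediately following this transition. Such probes, padded with independent samples if they run out, are therefore independent with parameter $\theta_{sx}$. By Hoeffding's inequality, the mean of the first $R$ differs from $\theta_{sx}$ by $\sigma/4$ or more with probability at most $2e^{-K/8}$. There are at most $2K$ transitions.

The total failure probability is below $1/K$. Suppose that no failure occurs.

Two numbers that are each less than $\sigma/4$ from a parameter differ by less than $\sigma/2$ exactly when they approximate the same parameter. Induction over the steps now shows the following.

- The entries correspond to distinct states, and each label is less than $\sigma/4$ from the parameter of its state.
- During tracking, the current entry corresponds to the actual state.
- The samples of a link are exactly the probes following the corresponding transition, so every link that is set is correct.

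In particular, the table never overflows.

Let $a_s'\le a_s$ and $b_s'\le b_s$ count the tracked zeros and ones in state $s$. Then

$$P_c(x_1^T)\ge2^{-U}\prod_sP_e(a_s',b_s')\ge2^{-U}P_M(x_1^T).$$

Moreover, a transition made more than $U+R$ times has been tracked more than $R$ times, so its link is set. Choose $c$ with $U+R\le K^c$, and apply (2). ∎

### C. Implementation

The procedure is deterministic, and the decoder repeats the encoder's computations on the symbols already decoded. A tracked symbol takes a constant number of operations. The homing function is evaluated at most $2KR+1$ times, however long the sequence is. On *every* sequence, the number of operations is thus

$$O(T)+K^{O(\log\log K)}.\tag{7}$$

The number of stored values does not grow with $T$.

## VII. Other Weightings

### A. Unknown Number of States

*Theorem 3:* For a machine $M$ with $k$ states and $0<\varepsilon<1$, let $\kappa=\max\{k/\varepsilon,K_0\}$. The following coding distributions exist, independently of $M$ and $\varepsilon$. Each processes $T$ symbols in $O(T\log\log T)$ operations.

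1) For each $T$, a distribution such that $\mu(x_1^T|M)\le\kappa^{O(1)}$ with probability at least $1-\varepsilon$, whenever $\kappa\le T^{c'/\log\log T}$. Here $c'>0$ is absolute.
2) A single distribution such that, for every $M$ and $\varepsilon$, we have $\sup_T\mu(x_1^T|M)\le\kappa^{O(\log\log\kappa)}$ with probability at least $1-\varepsilon$.

*Proof:* Let $K_j=K_0^{2^j}$, and give the method with bound $K_j$ the weight $2^{-j-1}$, for $j\ge0$. Let $t_j=\lceil K_j^{c_1\log\log K_j}\rceil$, with $c_1$ large enough that $t_j$ bounds the second term of (7). Only $O(\log\log T)$ indices have $t_j\le T$. The first $j$ with $K_j\ge\kappa$ satisfies $K_j\le\kappa^2$.

For 1), run the methods with $t_j\le T$, and give the remaining weight to the uniform distribution. If $c'$ is small enough, the first $j$ with $K_j\ge\kappa$ is included. Theorem 2 gives $\mu\le K_j^c+j+1$.

For 2), let method $j$ code the first $t_j$ symbols uniformly and start only then. The methods that have not started can be treated as one. The proof of Theorem 2 applies to any starting time, and gives $\mu\le t_j+K_j^c+j+1$. ∎

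Letting $\varepsilon\to0$ in 2) shows that, for every machine and Lebesgue-almost every $\Theta$, the model redundancy is almost surely bounded.

### B. Fewer Patches

The factor $\log\log K$ comes only from counting the graphs of patches. The proofs remain valid for any smaller list of patches that contains all $v$-patches of the source.

*Corollary 1:* With a suitable list of patches, (7) becomes $O(T)+K^{O(1)}$, and Theorem 2 holds

1) for all machines whose transition graph is planar;
2) for all but a fraction $1/K$ of the machines with $K$ states.

*Proof:* By Lemma 3, it suffices to list the necessary graphs in time $2^{O(B)}$.

For 1), there are $2^{O(m)}$ unlabeled simple planar graphs on $m$ nodes [17]. They have at most $3m$ edges, so roots, directions, labels, and loops contribute another factor $2^{O(m)}$. The rooted graphs can be listed by adding one edge at a time, testing planarity, and removing duplicates.

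For 2), choose all transitions independently and uniformly. In a breadth-first description of a graph, each node and label has no edge, an edge to a new node, or an edge to an earlier-discovered node. This gives at most $9^{B+1}$ patterns. When the transitions are revealed in this order, each edge of the last kind has conditional probability at most $(B+1)/K$.

The probability that some admissible path has a graph with at least $r$ such edges is therefore at most

$$K\,9^{B+1}\bigl((B+1)/K\bigr)^r.$$

Since $B=O(\log K)$, this is below $1/K$ for a suitable absolute constant $r$. At most $9^{B+1}(B+1)^r$ graphs have fewer than $r$ such edges, and they can be listed directly from the patterns. ∎

## VIII. Final Remarks

Bound (6) has the three terms of the context-tree bound in [1], but it admits an exceptional set of sequences. The construction of [4] explains why. A machine with $K=2m+2$ states can repeatedly emit $m$ fair bits, followed by the parity of a secret subset of them, flipped with probability $\frac18$. If (6) held on every sequence, polynomially many such blocks would be compressed by a constant number of bits per block. Uniform bits almost never are. A code with these properties and $K^{O(\log\log K)}T^{O(1)}$ bit operations would thus distinguish noisy parities from uniform bits in almost polynomial time.

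The guarantee for tree sources need not be given up. Averaging our distribution with that of [1] costs one bit and retains both bounds.

The exponents obtained here are very large, and we make no claim that the method is practical. We have not removed the factor $\log\log K$ from the running time for arbitrary machines. Nor do we know how close an efficient sequential method can come to the model redundancy $O(k\log k)$ of the exhaustive weighting.

## Appendix I: Separation Properties

*Proof of Lemma 1:* For a string $w$, let $a_s$ and $b_s$ count the zeros and ones emitted in $s$ along the two paths together, and put $m_s=a_s+b_s$. By independence,

$$F(w):=E\sqrt{P_u(w)P_v(w)}=\prod_sE\bigl[(1-\theta_s)^{a_s/2}\theta_s^{b_s/2}\bigr].$$

Let $E_s$ denote expectation under the Beta$\bigl(\frac{b_s+1}2,\frac{a_s+1}2\bigr)$ distribution. If $s=uw$ and $s'=vw$ are different, then by the Cauchy–Schwarz inequality,

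$$\sum_x\frac{F(wx)}{F(w)}=\sum_xE_s\sqrt{\theta(x)}\;E_{s'}\sqrt{\theta(x)}\le\beta_s\beta_{s'},\qquad \beta_s^2:=\sum_x\Bigl(E_s\sqrt{\theta(x)}\Bigr)^2.$$

Put $f(z)=\bigl(\Gamma(z+1)/\Gamma(z+\frac12)\bigr)^2$. Watson's inequality [18] states that $z+\frac14<f(z)\le z+\frac1\pi$ for $z\ge0$. Evaluating the Beta integrals gives

$$\beta_s^2=\frac{f(a_s/2)+f(b_s/2)}{f((m_s+1)/2)}\le\frac{m_s/2+2/\pi}{m_s/2+3/4}\le1-\frac1{7(m_s+1)}.$$

Hence $\beta_s\le e^{-1/(14(m_s+1))}$. With $J(w)=\sum_sH(m_s)$, it follows that

$$\sum_xF(wx)e^{J(wx)/14}\le F(w)e^{J(w)/14}\qquad\text{if }uw\ne vw.$$

Paths that have merged stay merged. By induction on $\ell$, the sum of $F(w)e^{J(w)/14}$ over strings of length $\ell$ with $uw\ne vw$ is at most 1. Finally, $J(w)$ is at least the cost of either path. ∎

*Proof of Lemma 2:* The Dirichlet density is convex and symmetric, so an interval of length $d$ has probability at most $\frac2\pi\arcsin\sqrt d\le\sqrt d$. Consequently,

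$$\Pr\{|\theta_s-\theta_{s'}|<d\text{ for some }s\ne s'\}\le k^2\sqrt d.\tag{8}$$

Condition 1) thus fails with probability at most $n^{-2}$.

Given $v$, the graph of an admissible path is specified by two bits per state in breadth-first order. There are therefore at most $n4^{B+1}$ sets of states to consider in condition 2). Also,

$$Ee^{|\lambda_s|/4}\le E\bigl(\theta_s(1-\theta_s)\bigr)^{-1/4}=\Gamma(\tfrac14)^2/\pi^{3/2}<3.$$

By Markov's inequality, condition 2) fails with probability at most $n\,12^{B+1}e^{-5B}\le n^{-2}$.

For condition 3), first consider the strings of length at most $D$ on which the paths have not merged and one of them costs more than $B-1$. By Lemma 1, their contribution, summed over all $u,v$, has expectation at most $n^2De^{-(B-1)/14}$. Except with probability $n^{-2}$, it is at most

$$n^4De^{-(B-1)/14}\le2n^{21}\zeta^{-7}.$$

The remaining strings in $\mathcal W(u,v)$ have length $D$. We have

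$$\sum_x\sqrt{y(x)y'(x)}\le\sqrt{1-(y-y')^2}\le e^{-(y-y')^2/2}.$$

Under condition 1), summing one symbol at a time bounds their contribution by $e^{-Dn^{-16}/2}=e^{-n/2}$. For large $n$, the two contributions add up to at most $\zeta^{-6}$, and $3n^{-2}\le1/n$. ∎

## Appendix II: Counting Patches

*Proof of Lemma 3:* Fix a graph. There are at most $B+1$ choices of end node. Since $\prod_j(n_j+1)\le e^B$, the number of count vectors is at most

$$e^{2B}\Bigl(\sum_{r\ge1}r^{-2}\Bigr)^{B+1}.$$

The signs of the $\hat\lambda_j$ can be chosen in at most $2^{B+1}$ ways. The integer parts of the $|\hat\lambda_j|$ sum to at most $20B$, which leaves at most $2^{21B+1}$ choices. For the fractional parts there are at most

$$\prod_j200(n_j+1)\le200^{B+1}e^B$$

choices. Thus each graph carries $2^{O(B)}$ patches.

At most $4^{B+1}$ graphs occur in the $v$-patches, as in Appendix I. There are at most $(B+2)^{2B+3}$ graphs altogether. ∎

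## Appendix III: Reference Properties

*Proof of Lemma 4:* Fix $v$ and $0\le\tau<\Lambda$, and write $w_i=x_{\tau+1}^{\tau+i}$. Let $I$ be the first $i$ for which $\tau+i=\Lambda$, or $(v,w_i)$ is inadmissible, or $G_v(\tau,i)>\zeta^2$.

For $i<I$, the patch $h(v,w_i)$ stakes $G_v(\tau,i)$ in pool $i$ at time $\tau+i$. Its gain is $G_v(\tau,i+1)-G_v(\tau,i)$. By (F) and the staking rule, no other $v$-patch has a nonzero stake on a window starting at $\tau$.

The gains of the $v$-patches on these windows therefore add up to $G_v(\tau,I)-1$. This is always at least $-1$, and it exceeds $\zeta^2-1$ if $\tau$ is one of the times counted in the lemma. If there are $A$ such times, then

$$\sum g\ge A\zeta^2-\Lambda,\tag{9}$$

where the sum runs over all $v$-patches and all rounds of the reference pools.

At most $\Lambda(D+1)$ of these gains are nonzero, and each has $|g|\le\zeta^2/\eta$. Hence $|\alpha g|\le\frac12$ and $\sum g^2\le\Lambda/\alpha$. Apply $\ln(1+z)\ge z-z^2$ in (5), and sum over the at most $N_0$ patches. This gives

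$$\sum g\le\frac{N_0B^2}{\alpha}+\alpha\sum g^2\le2\Lambda.$$

Together with (9), this proves the lemma. ∎

## Appendix IV: Prediction Properties

*Proof of Lemma 5:* The proof has three parts.

*1) Bad times.* Call $\tau\in\{0,\ldots,\Lambda-1\}$ *bad* if, for $u=s_\tau$ and some $w=x_{\tau+1}^{\tau+i}$ with $\tau+i\le\Lambda$, one of the following holds:

- (a) $(u,w)$ is admissible and $G_u(\tau,i)>\zeta^2$;
- (b) $(u,w)$ is admissible and $G_u(\tau,i)<\zeta^{-2}$;
- (c) for some $v$, we have $w\in\mathcal W(u,v)$ and $P_u(w)\le\zeta^6P_v(w)$.

By Lemma 4, (a) holds at no more than $3n\Lambda/\zeta^2$ times.

Given $x_1^\tau$, the ratio $Q(\tau,i)/P_u(x_{\tau+1}^{\tau+i})$ is a nonnegative martingale in $i$ that starts at 1. By (4), it exceeds $\zeta$ in case (b). The maximal inequality bounds the probability of (b) by $1/\zeta$.

In case (c) we have $P_u(w)\le\zeta^3\sqrt{P_u(w)P_v(w)}$. Regularity thus bounds its probability by $n\zeta^{-3}$. The expected number of bad times is therefore at most $2\Lambda/\zeta$.

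Call $t$ *good* if $D\le t<\Lambda$ and none of $t-D,\ldots,t-1$ is bad. Since $\Lambda\ge\zeta$, the expected number of times that are not good is at most

$$D+2D\Lambda/\zeta\le3D\Lambda/\zeta.\tag{10}$$

*2) True advisers.* For each mature path $(v,w)$, the final pool contains the adviser $(h(v,w),y)$, where the log-odds of $y$ are $\lambda_{vw}$ rounded toward zero to a multiple of $\zeta^{-2}$. Call these advisers *true*. By Lemma 3 and (F), there are at most $nN_0$ of them, and at most $nD$ have stake 1 at any one time.

*At a good time $t$, some true adviser has stake 1.* Extend the actual path backward from time $t$ until it first becomes mature. This takes between 1 and $D$ steps. Its starting time does not satisfy (b), so all scores of its patch are at least $\zeta^{-2}$.

*At a good time $t$, every true adviser with stake 1 has the rounded value of $\theta_{s_t}$ as its opinion.* Suppose that such an adviser arises from state $v$ and fits $w=x_{\tau+1}^t$. Put $u=s_\tau$. By (F), the path $(v,w)$ is mature, and it suffices to show that $vw=uw$.

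Assume otherwise. Let $w'$ be the shortest prefix of $w$ for which $(u,w')$ or $(v,w')$ is mature. Both paths are then admissible, and $w'\in\mathcal W(u,v)$. Since (a) fails at $\tau$ and the adviser has stake 1,

$$\hat P_u(w')\le\zeta^2Q(\tau,l(w'))\le\zeta^4\hat P_v(w').$$

By (4), condition (c) holds at $\tau$. This contradicts the assumption that $t$ is good.

*3) The error.* Let

$$d(\theta\|y)=\sum_x\theta(x)\ln\frac{\theta(x)}{y(x)}.$$

For an adviser $e$ of the final pool with stakes $c_{e,t}$, the expectation of (5) is

$$\sum_tE\bigl[c_{e,t}\bigl(d(\theta_{s_t}\|Y_t)-d(\theta_{s_t}\|y_e)\bigr)\bigr]\le B^2.$$

We always have $d(\theta_{s_t}\|y_e)\le\ln(1/\eta)\le21B$. For a true adviser with stake 1 at a good time, part 2) gives $d(\theta_{s_t}\|y_e)\le\zeta^{-2}$.

Sum over the true advisers, and use (10) and Pinsker's inequality $d(\theta\|y)\ge2(\theta-y)^2$. We obtain

$$2E\sum_{t\text{ good}}(Y_t-\theta_{s_t})^2\le nN_0B^2+nD\left(\frac{\Lambda}{\zeta^2}+\frac{63BD\Lambda}{\zeta}\right).$$

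At all other times the squared error is at most 1. Therefore

$$\frac1\Lambda\sum_tE(Y_t-\theta_{s_t})^2\le n\alpha+\frac{nD}{\zeta^2}+\frac{63nBD^2}{\zeta}+\frac{3D}{\zeta}=O(n^{-5}\log n).$$

This is at most $n^{-2}$ for large $n$. ∎
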